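# Lower Bounds for the k-Level Facility Location Problem with Level-Dependent Transportation Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study $k$-level facility location when transportation gets cheaper from one level to the next. Ageev, Ye, and Zhang solve the metric problem by combining a path reduction with a recursive reduction. If every level has its own metric and these metrics descend, the recursive reduction still applies, at a loss of $2k-1$ in the connection cost. We show that a linear loss is unavoidable. Unless $P=NP$, no polynomial algorithm for descending metrics has facility factor $a\ge1$ and connection factor $b\ge1$ with $ab\le k/30$. For every fixed $k$ we match this up to a constant, so the best ratio is $\Theta(\sqrt k)$.

We then consider one metric with descending per-level rates. Here the two reductions together give a 6.47-approximation, and we prove that for a large constant $k$ the ratio 3.054 is NP-hard to achieve. Thus the factor 3 known for equal rates does not extend. Finally, for descending rates and assuming $P\ne NP$, each additional level strictly increases the best achievable ratio.

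## 1 Introduction

An instance of the $k$-level facility location problem ($k$-LFLP) consists of a set $D$ of demand sites, disjoint sets of facilities $\mathcal F_1,\dots,\mathcal F_k$, and opening costs $f_i\ge0$. A solution opens a set $X$ of facilities and gives each $j\in D$ a route $(i_1(j),\dots,i_k(j))$ with $i_t(j)\in X\cap\mathcal F_t$. We let the $t$-th *hop* of a route be priced by its own metric $c_t$ on the set of all nodes. Distinct nodes may be at distance zero. Writing $i_0(j)=j$, the cost to be minimized is

$$\sum_{i\in X}f_i+\sum_{j\in D}\sum_{t=1}^k c_t\big(i_{t-1}(j),i_t(j)\big).\tag{1}$$

We denote its two parts by $F^{SOL}$ and $C^{SOL}$. An *$(a,b)$-approximation algorithm* runs in polynomial time and returns a solution of cost at most $aF^{SOL^*}+bC^{SOL^*}$ for every solution $SOL^*$. The case $a=b$ is the usual approximation ratio.

The ordinary metric problem has $c_1=\dots=c_k$. For $k=1$ it is the uncapacitated problem (UFLP), whose approximation threshold is $1.463\ldots$ [10, 13]. For arbitrary $k$, Aardal, Chudak, and Shmoys [1] obtained the ratio 3 by LP rounding, and Byrka, Li, and Rybicki [4, 5] obtained smaller ratios for each fixed $k$. Krishnaswamy and Sviridenko [17] proved hardness factors of 1.539 for $k=2$ and 1.61 for general $k$.

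Our starting point is the work of Ageev, Ye, and Zhang [3]. Their *path reduction*, which refines [2], turns an $(a,b)$-approximation for UFLP into an $(a,3b)$-approximation for $k$-LFLP and gives the ratio 3.27. Their *recursive reduction* splits off one level at a time. Taking the better of the two, they get a ratio that increases with $k$ towards 3.27.

These reductions use the triangle inequality in opposite directions. The path reduction bounds an early hop by later ones, so it remains valid when $c_1\le\dots\le c_k$. Splitting bounds a late hop by earlier ones, so it remains valid for *descending metrics*,

$$c_1\ge c_2\ge\dots\ge c_k,$$

where it gives an $(a,(2k-1)b)$-approximation (see Section 3.2). The descending case expresses economies of scale: upper levels may use the transport links of lower levels and cheaper ones besides. An important subcase is that of *descending rates*, where $c_t=w_tc$ for one metric $c$ and numbers $w_1\ge\dots\ge w_k>0$ given in the input. Such costs arise in the hierarchical caching problems of Guha, Meyerson, and Munagala [11], who gave constant-factor algorithms for them. We know of no published lower bound for either class beyond those inherited from [17].

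We ask how far the guarantees of [3] can be pushed on these two classes.

First, for descending metrics, splitting is optimal up to a constant among algorithms with a bounded facility factor. More generally, unless $P=NP$, the best connection factor for fixed $k$ and $1\le a\le k$ is $\Theta(k/a)$ (Theorems 1 and 2). So no algorithm can take over the role of the path reduction and restore a guarantee independent of $k$.

Second, for descending rates, the two reductions can be combined into an $(a,(1+2e)b)$-approximation. However, a connection factor below $3+2e^{-a}/(e-1)$ is NP-hard to achieve for large $k$ (Theorems 3 and 4). The best ratio valid for all $k$ therefore lies between 3.054 and 6.47, and the problem is strictly harder than the ordinary one. We do not close this gap.

Third, the recursive algorithm of [3] was motivated by the expectation that fewer levels allow better approximation. We prove this for descending rates and every $k$, assuming $P\neq NP$, without determining the thresholds (Theorem 5). The proof uses two slightly different rates, and we do not obtain the corresponding statement for the ordinary problem.

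Our hard instances compose set cover gadgets along a tree, as do those of [17] and those of Halperin and Krauthgamer [15] for group Steiner trees. Lemma 4 adapts the branching process estimate of [14] and is close in spirit to Lyons's conductance bound [18]. Other borrowed tools are credited where they are used.

## 2 The staged construction

In this section we build the network behind Theorems 1 and 3.

### 2.1 Definitions and notation

Let $n=|D|$, and let $F_t^{SOL}$ be the opening cost paid on level $t$. We use Feige's theorem [7] in the form given by Feige, Lovász, and Tetali.

**Lemma 1** ([7, 8]). *Fix $\varepsilon>0$. Given a set $\Omega$, an integer $q$, and a family $\mathcal A$ of subsets of $\Omega$, each of size $|\Omega|/q$, it is NP-hard to distinguish the following cases.*

*YES: some $q$ sets of $\mathcal A$ partition $\Omega$.*

*NO: every subfamily $\mathcal T\subseteq\mathcal A$ covers a fraction of $\Omega$ that is at most*

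$$1-e^{-|\mathcal T|/q}+\varepsilon.\tag{2}$$

In [8] the bound is $1-(1-1/q)^{|\mathcal T|}+\varepsilon$, for $|\mathcal T|/q$ up to any prescribed constant. This implies the form above, because instances with bounded $q$ can be decided by enumeration and (2) is trivial when $|\mathcal T|/q\ge\ln(1/\varepsilon)$. Until Section 5, $k$ is a constant and $\varepsilon=(k+1)^{-2}$.

Partition the levels $1,\dots,k$ into intervals, called *stages*, and let $\bar t$ be the top level of the stage containing $t$. Fix rational numbers $\phi_1,\dots,\phi_k>0$.

**The network $\Gamma$.** The demand sites are the tuples $j=(j_1,\dots,j_k)\in\Omega^k$. The facilities of level $t$ are the tuples

$$(A_t,\dots,A_k;\ j_{\bar t+1},\dots,j_k),\qquad A_r\in\mathcal A,\quad j_r\in\Omega,$$

and each has opening cost $\phi_t|\Omega|^{\bar t}q^{-(\bar t-t+1)}$. We say that a node *stores* the coordinates $j_r$ that appear in it. There are two kinds of edges.

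1. A facility of level $t<k$ is joined to its *parent*, the level $t+1$ facility obtained by deleting the entries that level $t+1$ does not have. These edges form a forest.
2. A demand site $j$ is joined to a level 1 facility if the stored coordinates agree with $j$ and $j_r\in A_r$ for all $r=1,\dots,k$.

The network has polynomial size. The *height* of a facility is its level, and demand sites have height 0. A hop is *straight* if it is an edge of $\Gamma$.

In the YES case, open every facility whose sets all belong to the partition and whose stored coordinates satisfy $j_r\in A_r$. On level $t$ there are $|\Omega|^{k-\bar t}q^{\bar t-t+1}$ of them, with total cost $n\phi_t$. Every demand site then has a route consisting of straight hops. We call this the *planted solution*.

A facility of level $t$ *matches* $j$ if its stored coordinates agree with $j$ and $j_r\in A_r$ for $t\le r\le\bar t$.

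**Lemma 2.** *Suppose that a walk in $\Gamma$ leads from a demand site $j$ to a facility $i$ of level $t$ and never exceeds height $t$. Suppose also that, until its last visit to a demand site, it stays below the stage of $t$. Then $i$ matches $j$.*

*Proof.* Let $s$ be the lowest level of the stage, and let $j'$ be the last demand site on the walk. All nodes of height less than $s$ store the coordinates $s,\dots,k$, and adjacent nodes agree on them. Hence $j'_r=j_r$ for $r\ge s$. After $j'$ the walk runs in the forest at heights at most $t$, so it stays in the subtree of $i$. Thus this subtree contains a neighbor of $j'$, and $i$ matches $j'$. Matching depends only on coordinates $r\ge s$. □

### 2.2 Chains of open facilities

A *chain* is a set of facilities lying on one leaf-to-root path of the forest. Given a solution $SOL$ and a stage $B$, let $g_B(j)$ be the largest size of a chain of open facilities that have levels in $B$ and match $j$. Put

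$$y_t=\frac{F_t^{SOL}}{n\phi_t},\qquad y(B)=\sum_{t\in B}y_t.$$

**Lemma 3.** *In the NO case, a uniformly random demand site $j$ satisfies, for every integer $r\ge1$,*

$$\Pr[g_B(j)\ge r]\le\frac{3y(B)}{r^2},\qquad\text{and hence}\qquad \mathbb E\,g_B(j)\le4\sqrt{y(B)}.$$

We derive this from a statement about words over the alphabet $\mathcal A$. Let $Z$ be a set of words of length at most $h\le k$, possibly including the empty word, and let $\|Z\|=\sum_{z\in Z}q^{-|z|}$. A word $(A_1,\dots,A_l)$ *fits* $\omega\in\Omega^h$ if $\omega_r\in A_r$ for all $r\le l$. Let $g_Z(\omega)$ be the largest number of words of $Z$ that are prefixes of a single word fitting $\omega$. Let $P_r(Z)=\Pr[g_Z(\omega)\ge r]$ for uniform $\omega$.

**Lemma 4.** *In the NO case, $r^2P_r(Z)\le3\|Z\|$ for every integer $r\ge1$.*

*Proof of Lemma 3.* Let $B=[s,u]$ and fix $j_{u+1},\dots,j_k$. For every open facility of a level $t\in B$ storing these coordinates, put the word $(A_u,A_{u-1},\dots,A_t)$ into $Z$. Then $g_B(j)\le g_Z(j_u,\dots,j_s)$. By the choice of opening costs, the average of $\|Z\|$ over the fixed coordinates is at most $y(B)$. Lemma 4 gives the first inequality. The second follows from $\int_0^\infty\min(1,3y/r^2)\,dr=2\sqrt{3y}$. □

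*Proof of Lemma 4.* We use induction on $h$. The case $h=0$ is immediate, and we may assume $r\le h+1$, so that $\varepsilon r^2\le1$. Write $\omega=(\omega_1,\omega')$ and $Z_A=\{z:Az\in Z\}$.

Suppose that $Z$ does not contain the empty word. Then $g_Z(\omega)\ge r$ requires a set $A\ni\omega_1$ with $g_{Z_A}(\omega')\ge r$. Therefore

$$r^2P_r(Z)\le\frac1q\sum_A r^2P_r(Z_A)\le\frac3q\sum_A\|Z_A\|=3\|Z\|.$$

Now suppose that $Z$ contains the empty word. The case $r=1$ is trivial, so let $r\ge2$. The event $g_Z(\omega)\ge r$ says that $\omega_1$ is covered by the family $\mathcal T(\omega')=\{A:g_{Z_A}(\omega')\ge r-1\}$. For $x\ge0$ and $0\le\lambda\le1$ we have

$$1-e^{-x}\le\frac{2x}{2+x}\le\lambda^2x+2(1-\lambda)^2.$$

The first inequality is $\tanh(x/2)\le x/2$, and the second is Cauchy–Schwarz. Apply this to (2) with $x=|\mathcal T(\omega')|/q$ and $\lambda=(r-1)/r$, and average over $\omega'$. We get

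$$r^2P_r(Z)\le\frac{(r-1)^2}{q}\sum_AP_{r-1}(Z_A)+2+\varepsilon r^2\le3(\|Z\|-1)+3.\qquad\square$$

## 3 Descending metrics

### 3.1 The lower bound

**Theorem 1.** *Let $a,b\ge1$ and $ab\le k/30$. Unless $P=NP$, there is no $(a,b)$-approximation algorithm for $k$-LFLP with descending metrics.*

*Proof.* Let $S=\lfloor b\rfloor+1$ and $h=\lfloor k/S\rfloor$. Since $k/b\ge30a\ge30$, we have $h\ge k/(2b)-1\ge7k/(15b)$, and so $h^2\ge6ak/b$. Take $S$ stages of $h$ levels each, and let any remaining levels form one more stage. Set every $\phi_t=6/h^2$.

Give length 1 to the edges at demand sites and length 0 to the forest edges. Let $\Gamma_t$ be the spanning subgraph consisting of the edges with both ends at height at most $t$. Let $c_t$ be the distance in $\Gamma_t$, truncated at $2k$. These metrics descend.

In the YES case the planted solution has opening cost $6nk/h^2$ and connection cost $n$. An $(a,b)$-approximation algorithm therefore returns a solution of cost at most $2bn$.

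In the NO case, consider any solution and the route $(i_1,\dots,i_k)$ of a site $j=i_0$. We claim that the route costs at least 2 for each of the $S$ stages $B$ with $g_B(j)<h$. This is clear if some hop costs $2k$. Otherwise each $i_t$ is connected to $j$ in $\Gamma_t$.

A hop $t$ that is not straight costs at least 2. For $t=1$ this is obvious. For $t\ge2$ its ends lie in different trees of the forest of $\Gamma_t$, so any path between them passes through a demand site.

Suppose next that all hops $t$ in a stage $B=[s,u]$ are straight. Walk from $j$ to $i_{s-1}$ in $\Gamma_{s-1}$ and continue along the route. By Lemma 2, the chain $i_s,\dots,i_u$ matches $j$, so $g_B(j)=h$. The claim follows.

By Lemma 3,

$$\frac{F^{SOL}+C^{SOL}}n\ge\sum_B\left(\frac{6y(B)}{h^2}+2\Big(1-\frac{3y(B)}{h^2}\Big)\right)=2S>2b.$$

The algorithm would thus distinguish the two cases of Lemma 1. □

### 3.2 Algorithm SPLIT&SAMPLE

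We now show that Theorem 1 is tight up to a constant.

**Theorem 2.** *For every power of two $h$, $k$-LFLP with descending metrics has a deterministic $(24h,\,8\lceil k/h\rceil)$-approximation algorithm running in time $N^{O(h)}$, where $N$ is the input size.*

For an interval of levels $I=[s,t]$, an *$I$-route* is a sequence $p=(i_s,\dots,i_t)$ with $i_r\in\mathcal F_r$. Its length for a site $j$ is

$$\ell_j(p)=c_s(j,i_s)+\sum_{r=s+1}^tc_r(i_{r-1},i_r).$$

Since the metrics descend, the triangle inequality gives two facts.

(i) Restricting a full route to $I$ does not increase its length.

(ii) If routes are chosen for the intervals of a partition of $[1,k]$, their concatenation has length at most twice the sum of their lengths. Indeed, $c_{t+1}(i_t,i_{t+1})\le\ell_j(p)+c_{t+1}(j,i_{t+1})$.

Splitting in the manner of [3] corresponds to intervals of length one. Solve level $t$ as a UFLP with metric $c_t+c_{t+1}$, where $c_{k+1}=0$, and concatenate the answers. The same inequalities show that this turns the factors $(a,b)$ into $(a,(2k-1)b)$.

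As in [3, Lemma 3], we may assume that a comparison solution $SOL^*$ is a *forest*, meaning that routes which meet stay together. It suffices to fix, for each open facility, its successor on a cheapest continuation.

For longer intervals we use the forest relaxation of Byrka and Rybicki [5] and the rounding of Garg, Konjevod, and Ravi [9]. The relaxation for $I$ has a variable $x_{jp}\ge0$ for each site $j$ and $I$-route $p$, and a variable $z_u\ge0$ for each suffix $u$ of an $I$-route. For nonempty $u$, let $u^-$ be $u$ without its first facility, and let $f_u$ be the cost of that facility. The constraints are

$$z_\emptyset=1,\qquad z_u\le z_{u^-},\qquad\sum_px_{jp}=1,\qquad\sum_{p\text{ ends with }u}x_{jp}\le z_u.$$

A *round* tosses an independent coin for each nonempty $u$, with heads probability $z_u/z_{u^-}$ (where $0/0=0$). It *selects* $u$ if the coins of all nonempty suffixes of $u$ show heads, and it opens the first facility of each selected suffix. Thus $u$ is selected with probability $z_u$.

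**Algorithm SPLIT&SAMPLE:**

1. Partition $[1,k]$ into $\lceil k/h\rceil$ intervals of length at most $h$. These have depth 0. Halve them recursively down to singletons, so that an interval of depth $d$ has length at most $h2^{-d}$.

2. For each singleton $I=\{t\}$ of depth $d$, run the $(1,2)$-approximation for UFLP [16] with metric $2\cdot4^{-d}c_t$. Let $L_{jI}$ be the $c_t$-distance from $j$ to its facility. The interval $I$ *succeeds* for every $j$.

3. For each other interval $I$ of depth $d$, put $R_I=6(d+1)|I|$ and $L_{jI}=2\sum_p\ell_j(p)x_{jp}$. Minimize
$$R_I\sum_uf_uz_u+2\cdot4^{-d}\sum_jL_{jI}$$
over the relaxation, and perform $R_I$ independent rounds. The interval *succeeds* for $j$ if some $I$-route $p$ with $\ell_j(p)\le L_{jI}$ is selected.

4. For each $j$, concatenate the routes supplied by the maximal intervals that succeed for $j$.

*Proof of Theorem 2.* Fix $j$ and an interval $I$ from Step 3. By Markov's inequality, the routes with $x_{jp}>0$ and $\ell_j(p)\le L_{jI}$ have total $x$-value $\mu\ge1/2$. Let $Y$ be the sum of $x_{jp}/z_p$ over those of them selected in one round. Then $\mathbb EY=\mu$.

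Two routes $p,p'$ with longest common suffix $u$ are both selected with probability $z_pz_{p'}/z_u$. Hence, with $p$ ranging over the same routes,

$$\mathbb EY^2\le\sum_px_{jp}\sum_{u\text{ suffix of }p}\frac1{z_u}\sum_{p'\text{ ends with }u}x_{jp'}\le\mu(|I|+1).$$

So $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2\ge1/(4|I|)$. It follows that $I$ fails for $j$ with probability at most $e^{-3(d+1)/2}\le4^{-(d+1)}$.

Let $\Phi$ be the total opening cost, counted with multiplicity, plus the sum of $2L_{jI}$ over all pairs $(j,I)$ such that $I$ has depth 0 or its parent fails for $j$. By (ii), the output costs at most $\Phi$.

An interval $I$ of depth $d$ contributes to $\mathbb E\Phi$ at most the objective value found in Step 2 or 3. A forest $SOL^*$ gives a feasible integral point in which each open facility begins at most one suffix with $z_u=1$. By (i), the contribution of $I$ is therefore at most

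$$6(d+1)|I|\sum_{t\in I}F_t^{SOL^*}+4^{1-d}C^{SOL^*}.$$

The intervals of depth $d$ are disjoint, and there are at most $2^d\lceil k/h\rceil$ of them. Summing over $d$ gives

$$\mathbb E\Phi\le24hF^{SOL^*}+8\lceil k/h\rceil C^{SOL^*}.$$

Once some coins are fixed, all selection and failure probabilities can be computed by a pass through the suffix tree of each round. The method of conditional expectations thus finds an outcome with $\Phi\le\mathbb E\Phi$ in time $N^{O(h)}$. □

For $a\ge24$, take the largest power of two $h\le a/24$. For smaller $a$, use splitting with the algorithm of [16]. Together with Theorem 1 this gives

**Corollary 1.** *Assume $P\ne NP$. For fixed $k$ and $1\le a\le k$, the best connection factor for descending metrics is $\Theta(k/a)$, and the best approximation ratio is $\Theta(\sqrt k)$. The implied constants are absolute.* □

## 4 Descending rates

### 4.1 The lower bound

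**Theorem 3.** *Let $a\ge1$ and $1\le b<3+\dfrac{2e^{-a}}{e-1}$. There is a constant $k$ such that, unless $P=NP$, $k$-LFLP with descending rates has no $(a,b)$-approximation algorithm.*

The root of $\rho=3+2e^{-\rho}/(e-1)$ is $3.0548\ldots$, so we obtain

**Corollary 2.** *For a sufficiently large constant $k$, it is NP-hard to approximate $k$-LFLP with descending rates within 3.054.* □

In the construction, cheap lower stages force a typical route to cost almost three times as much as the planted one. An expensive top level then leaves some sites with no matching open facility on that level. With equal rates these sites could be rescued within the same factor 3, as in [1]. We choose the rates so that the rescue costs more, whichever hop it starts in.

Let $m$ be a large integer, $h=m^2$, and $k=h^2+1$. Take $h$ *lower stages* of $h$ levels each, followed by the stage $\{k\}$. Let $c$ be the distance in $\Gamma$ with unit edge lengths, truncated at $8k$. Put

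$$w_t=(1+1/k)^{k-t},\qquad\phi_t=1/m\quad(t<k),\qquad\phi_k=\lceil2ke^{-a}\rceil.$$

Then $1\le w_t<3$. The sum $W=\sum_tw_t$ is less than $2k$, and $W/k\to e-1$ as $m\to\infty$.

Given a solution, let $G(j)=h+\sum_Bg_B(j)$, where $B$ ranges over the lower stages. Let $\chi(j)=1$ if no open facility of level $k$ matches $j$, and $\chi(j)=0$ otherwise.

**Lemma 5.** *The route of $j$ costs at least $3W+2k\chi(j)-6(G(j)+2)$.*

We first derive the theorem.

*Proof of Theorem 3.* In the YES case, comparison with the planted solution shows that the algorithm's cost, divided by $n$, is at most

$$bW+2kae^{-a}+a(m^3+1).\tag{3}$$

In the NO case, a solution opens $qy_k$ facilities on level $k$, so $\mathbb E\chi(j)\ge e^{-y_k}-\varepsilon$ by (2). By Lemmas 3 and 5, its cost divided by $n$ is at least

$$3W+2k\big(e^{-y_k}+y_ke^{-a}\big)+\sum_B\Big(\frac{y(B)}m-24\sqrt{y(B)}\Big)-O(m^2).$$

Each of the $m^2$ summands is at least $-144m$. Also, $e^{-y}+ye^{-a}$ is minimized at $y=a$. The expression is therefore at least

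$$3W+2ke^{-a}+2kae^{-a}-O(m^3).\tag{4}$$

Since $m^3=o(k)$ and $(b-3)(e-1)<2e^{-a}$, (4) exceeds (3) for large $m$. □

*Proof of Lemma 5.* We may assume that every hop has $c$-length less than $8k$, since otherwise the bound is trivial. Replace each hop by a shortest path in $\Gamma$. This gives a walk through $j,i_1,\dots,i_k$. Let $d_t$ be the number of downward steps in hop $t$. That hop has length $1+2d_t$, so the route costs

$$3W+2\sum_{t=1}^kw_t(d_t-1).\tag{5}$$

We first show that

$$d_1+\dots+d_t\ge t-G(j)\qquad\text{for all }t<k.\tag{6}$$

Consider the walk up to the end of hop $t$. Call $r\in\{1,\dots,t\}$ *clean* if this part of the walk has no step from height $r+1$ to height $r$. It suffices to show that at most $G(j)$ levels are clean.

Let $H$ be the greatest height that this part reaches up to its last visit to a demand site. No level below $H$ is clean. At most $h$ clean levels lie in the stage containing $H$, if there is such a stage.

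Now let $B$ be a lower stage entirely above $H$, and let $r\in B$ be clean. Up to the end of hop $r$ the walk never exceeds height $r$, so $i_r$ matches $j$ by Lemma 2. If $r'>r$ is another clean level in $B$, then the walk from $i_r$ to $i_{r'}$ avoids demand sites and never exceeds height $r'$. Hence $i_{r'}$ is an ancestor of $i_r$. Thus $B$ contains at most $g_B(j)$ clean levels, which proves (6).

Since the rates descend, summation by parts turns (6) into

$$\sum_{t<x}w_t(d_t-1)\ge-w_1G(j)\ge-3G(j)\qquad(1\le x\le k).\tag{7}$$

If $\chi(j)=0$, take $x=k$ and use $w_k(d_k-1)\ge-1$. The lemma follows from (5).

Suppose that $\chi(j)=1$. By Lemma 2, the full walk reaches height $k$ before its last visit to a demand site. Let it first reach height $k$ in hop $x$, and next visit a demand site in hop $x'\ge x$. If $x'=x$, then $d_x\ge k$. Otherwise $d_x\ge k-x$ and $d_{x'}\ge x'-1$. The sequence $(t-1)w_t$ is nondecreasing for $t\le k$, so in both cases

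$$\sum_{t\ge x}w_td_t\ge(k-1)w_x.$$

The geometric series gives $\sum_{t\ge x}w_t=(k+1)w_x-k$. Therefore

$$\sum_{t\ge x}w_t(d_t-1)\ge k-2w_x\ge k-6.$$

Adding (7) and substituting into (5) completes the proof. □

We remark that an arbitrarily small variation in the rates already rules out the factor 3. By (6), a route has unweighted length at least $3k-2(G(j)+1)$. So for the rates $1-\delta+\delta w_t$, with rational $0<\delta\le1$, Lemma 5 holds with $W$ replaced by their sum and $2k$ replaced by $2\delta k$. Taking $\phi_k=\lceil2\delta ke^{-a}\rceil$ then excludes every

$$b<3+\frac{2\delta e^{-a}}{1+(e-2)\delta},$$

although all rates lie in $[1,1+2\delta]$. The excess over 3 vanishes with $\delta$, as it must for $a\ge3$ in view of [1].

### 4.2 Algorithm SPLIT&PATHS

We split the levels into intervals and apply the path reduction of [3] inside each of them. Grouping by geometric scales is a standard device in layered network design [11]; for its randomized form see [6].

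**Theorem 4.** *An $(a,b)$-approximation algorithm for UFLP yields an $(a,(1+2e)b)$-approximation algorithm for $k$-LFLP with descending rates, with $k$ part of the input.*

Put $w_{k+1}=0$. For an $I$-route $p=(i_s,\dots,i_t)$, let $f(p)$ be its opening cost. Let $c(p)$ and $w(p)$ be the unweighted and the rate-weighted length of its hops $s+1,\dots,t$. Define

$$\lambda_j(p)=w_sc(j,i_s)+w(p)+w_{t+1}c(j,i_t).$$

**Algorithm SPLIT&PATHS:**

1. For every interval $I=[s,t]$, every possible pair of endpoints of an $I$-route, and every $l\in\{1,\dots,n\}$, find an $I$-route with these endpoints that minimizes $af(p)+bl\,w(p)$. This is a shortest path problem.
2. For each $I$, apply the given algorithm to the UFLP instance whose facilities are these routes, with opening costs $f(p)$ and connection costs $\lambda_j(p)$.
3. By dynamic programming, partition $[1,k]$ into intervals so as to minimize the total cost of the solutions found in Step 2. Concatenate their routes.

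*Proof of Theorem 4.* The instances in Step 2 are metric, because $\lambda_j(p)\le\lambda_j(p')+\lambda_{j'}(p')+\lambda_{j'}(p)$ holds term by term. By the triangle inequality, a concatenated route costs at most the sum of its $\lambda_j$-values.

Let $SOL^*$ be a forest, and let $\ell_{jr}$ be the $c$-length of hop $r$ of site $j$. Fix $I=[s,t]$, and group the sites by their level $t$ facility. In each group, take the restriction $p$ to $I$ of a member's route that minimizes $w_sc(p)+w(p)$. The routes taken for different groups are disjoint. Each member $j$ can reach the start of $p$ through its end, so

$$\lambda_j(p)\le(w_s+w_{t+1})\sum_{r\le t}\ell_{jr}+\sum_{r=s+1}^t(w_s+w_r)\ell_{jr}.\tag{8}$$

Replace $p$ by the route of Step 1 with the same endpoints and with $l$ equal to the size of the group. This does not increase $af(p)+b\sum_j\lambda_j(p)$. The solution found for $I$ therefore costs at most $a\sum_{r\in I}F_r^{SOL^*}$ plus $b$ times the sum over all $j$ of the right side of (8).

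Now add these bounds over a partition. The coefficient of $b\,\ell_{jr}$ is at most $w_r+2\sum_sw_s$, where $s$ runs over the first levels of the interval containing $r$ and of all later intervals.

Choose $\xi\in[0,1)$ uniformly. Round each $w_r$ up to the nearest number $\hat w_r$ of the form $e^{i+\xi}$ with $i\in\mathbb Z$, and let the intervals consist of levels with equal $\hat w_r$. Then $\sum_sw_s\le\hat w_r\,e/(e-1)$ and $\mathbb E\hat w_r=(e-1)w_r$. The expected coefficient is thus at most $(1+2e)w_r$. Step 3 does at least as well as this random partition. □

The greedy algorithm of [19] has factors $(1.11+\ln\delta,\ 1+0.78/\delta)$ for every $\delta\ge1$. With $\delta=210$ we get a combinatorial 6.47-approximation.

## 5 The dependence on the number of levels

Let $\rho_k$ be the infimum of the ratios of polynomial algorithms for $k$-LFLP with descending rates, and let $\rho_0=0$. Adding a top level of free copies of the level $k$ facilities shows that $\rho_k\le\rho_{k+1}$. By Section 4.2, $\rho_k<7$.

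**Theorem 5.** *There is an absolute constant $\kappa>0$ such that, if $P\ne NP$, then for all $k\ge1$,*

$$\rho_{k+1}-\rho_k\ge\kappa(\rho_k-\rho_{k-1})^2.$$

*In particular, $\rho_1<\rho_2<\rho_3<\cdots$.*

The idea is as follows. If the first level of an instance is cheap, we split it off and use an algorithm for $k-1$ levels. If it is expensive, we insert a covering problem into the first hop and use an algorithm for $k+1$ levels. Whatever that algorithm wastes on the covering problem, it must save on the original instance.

### 5.1 Definitions and proof of the theorem

Let $\mathcal M$ be a $k$-level instance with optimum $OPT$, scaled so that $w_1=1$. Following Mettu and Plaxton [20], for $v\in\mathcal F_1$ let $R_v$ be the largest solution of $\sum_j(R_v-c(j,v))_+=f_v$. Put

$$\alpha_j=\min_{v\in\mathcal F_1}\big(c(j,v)+R_v\big),\qquad U=\sum_j\alpha_j.$$

For rational $0<\tau\le1/12$, let $r_j=\tau\alpha_j$. Define $\mathrm{cost}_\tau$ as in (1), but with first hop costs and level 1 opening costs

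$$c^\tau(j,v)=\max(c(j,v),r_j),\qquad f_v^\tau=f_v-\sum_j(r_j-c(j,v))_+.$$

If $c(j,v)<r_j$, the inequality $r_j\le\tau(c(j,v)+R_v)$ gives

$$r_j-c(j,v)\le\tau(R_v-c(j,v))\qquad\text{and}\qquad r_j\le\frac{\tau R_v}{1-\tau}.\tag{9}$$

In particular, $f_v^\tau\ge(1-\tau)f_v$. In this section we use Lemma 1 with $\varepsilon=10^{-8}$.

**Lemma 6.** *In polynomial time one can find $X\subseteq\mathcal F_1$ with $\sum_{v\in X}f_v+2\sum_jc(j,X)\le4U$.*

**Lemma 7.** *Every solution satisfies $\mathrm{cost}_\tau(SOL)\le\mathrm{cost}(SOL)$. From any $SOL$ one can compute in polynomial time a solution of cost at most $(1+3\tau^2)\,\mathrm{cost}_\tau(SOL)$.*

**Lemma 8.** *From $\mathcal M$, $\tau$, and an instance of Lemma 1 whose sets cover $\Omega$, one can build in polynomial time a $(k+1)$-level instance $\mathcal M^+$ with descending rates such that:*

(i) *in the YES case its optimum is at most $OPT+2\varepsilon^2\tau U$;*

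(ii) *a solution of $\mathcal M^+$ of cost $T$ yields, in polynomial time, either a subfamily violating (2) or a solution of $\mathcal M$ with $\mathrm{cost}_\tau\le T-15\varepsilon^2\tau U$.*

The proof of the theorem obtains hard covering instances from the problem being solved, a device related to that of [12].

*Proof of Theorem 5.* If $P\ne NP$, then $\rho_1>1$ ([10]; see also [13]). By induction we may assume $\rho_{k-1}<\rho_k$. Fix a rational $0<g<\rho_k-\rho_{k-1}$ and a number $\rho\in(\rho_{k+1},7]$. Take a $\rho$-approximation algorithm for $k+1$ levels and, if $k\ge2$, a $(\rho-g)$-approximation algorithm for $k-1$ levels. Put $\tau=\varepsilon^2g/336$. We compute several solutions of $\mathcal M$ and return the cheapest.

First, delete level 1 and solve the remaining instance, if any. Its optimum is at most $OPT$. Prefix each route with the nearest facility of the set $X$ from Lemma 6. This costs at most $(\rho-g)OPT+4U$. If $U\le g\,OPT/8$, this is at most $(\rho-g/2)OPT$.

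Second, simulate a polynomial-time algorithm that solves $\mathcal M$ exactly with an NP oracle, enforcing its time bound and keeping its output if it is feasible. Answer each query as follows. Reduce it to an instance of Lemma 1, and answer "no" if the sets do not cover $\Omega$. Otherwise run the $\rho$-approximation algorithm on $\mathcal M^+$ and apply Lemma 8(ii). If a violating subfamily appears, answer "yes". If not, answer "no", apply Lemma 7 to the solution obtained, and keep the result.

Every "yes" is correct. If all answers are correct, we obtain an optimal solution. Otherwise some YES instance was answered "no". For that query, Lemma 8 gave a solution with

$$\mathrm{cost}_\tau\le\rho\,(OPT+2\varepsilon^2\tau U)-15\varepsilon^2\tau U\le\rho\,OPT-\varepsilon^2\tau U.$$

If $U>g\,OPT/8$, this is at most $(\rho-42\tau^2)OPT$. By Lemma 7, the solution kept then costs at most $(\rho-21\tau^2)OPT$.

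Since $21\tau^2\le g/2$, we conclude that $\rho_k\le\max(1,\rho-\kappa g^2)$ with $\kappa=21(\varepsilon^2/336)^2$. Now use $\rho_k>1$, and let $\rho\to\rho_{k+1}$ and $g\to\rho_k-\rho_{k-1}$. □

### 5.2 Proofs of the lemmas

*Proof of Lemma 6.* We use the algorithm of [20]. Scan $\mathcal F_1$ by nondecreasing $R_v$, and add $v$ to $X$ unless $X$ already has a facility within distance $2R_v$. Distinct $u,v\in X$ then satisfy $c(u,v)>2\max(R_u,R_v)$. By considering the facility that attains $\alpha_j$, we find for each $j$ some $u\in X$ with $R_u\le\alpha_j$ and $c(j,u)\le2\alpha_j$.

Charge $j$ with $2c(j,X)+\sum_{v\in X}(R_v-c(j,v))_+$. These charges add up to the quantity to be bounded. At most one $v\in X$ has $c(j,v)<R_v$. If there is none, the charge is at most $4\alpha_j$. If there is one, the charge is at most $2R_v$. In that case either $v=u$, or $2R_v<c(u,v)<2\alpha_j+R_v$. Either way $2R_v\le4\alpha_j$. □

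*Proof of Lemma 7.* The difference $\mathrm{cost}-\mathrm{cost}_\tau$ is the sum of $(r_j-c(j,v))_+$ over all open $v\in\mathcal F_1$ and all sites $j$ not assigned to $v$. This proves the first claim.

For the second, route all sites optimally for $\mathrm{cost}_\tau$. Close level 1 facilities one at a time, rerouting optimally, as long as this lowers $\mathrm{cost}_\tau$. Let $\pi(v)$ be the cost of a cheapest open continuation from $v$.

Suppose that $v$ still contributes to the difference. Then some $j$ with $c(j,v)<r_j$ uses a facility $v'\ne v$, so $c(j,v')+\pi(v')\le r_j+\pi(v)$. Hence $c(v,v')+\pi(v')\le\pi(v)+2r_j$, and each site using $v$ could move to $v'$ at an extra cost of at most $2r_j$.

Let $n_v$ be the number of these sites and $C_v$ their total distance to $v$. The definition of $R_v$ gives $n_vR_v\le f_v+C_v$. Closing $v$ does not help, so by (9),

$$(1-\tau)f_v\le2r_jn_v\le\frac{2\tau}{1-\tau}(f_v+C_v).$$

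For $\tau\le1/12$ this implies $f_v\le3\tau C_v$. The contribution of $v$ is therefore at most $\tau f_v\le3\tau^2C_v$. Finally, $\sum_vC_v\le\mathrm{cost}_\tau$. □

*Proof of Lemma 8.* Keep the old facilities, joined pairwise by edges of length $c$, with opening costs $f^\tau$ on level 1. Replace each site $j$ by sites $(j,\omega)$, $\omega\in\Omega$, each of demand $1/|\Omega|$. Dividing all distances by $|\Omega|$ gives an equivalent instance with unit demands.

For $j\in D$, $v\in\mathcal F_1$, and $A\in\mathcal A$, add a facility $(j,v,A)$ on a new level 0, with opening cost $\varepsilon^2r_j/q$. Join it to each $(j,\omega)$ with $\omega\in A$ by an edge of length $\varepsilon r_j$, and to $v$ by an edge of length $c^\tau(j,v)-\varepsilon r_j$. Use the shortest path metric $c^+$ and the rates $1+\varepsilon,\,1,\,w_2,\dots,w_k$.

A path between distinct $v,v'\in\mathcal F_1$ through the new nodes of $j$ has length at least $c^\tau(j,v)+c^\tau(j,v')\ge c(v,v')$. So distances between old facilities are unchanged. Considering the first old facility on a shortest path, we also get $c^+((j,\omega),v)\ge c^\tau(j,v)$.

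For (i), take an optimal solution of $\mathcal M$, and open $(j,i_1(j),A)$ for each $j$ and each of the $q$ sets $A$ of the partition. Beyond $\mathrm{cost}_\tau\le OPT$, each $j$ contributes $\varepsilon^2r_j$ for these facilities and $\varepsilon^2r_j$ for the higher rate.

For (ii), let $\mathcal T_j$ be the family of sets occurring in open facilities $(j,\cdot,\cdot)$. If some $\mathcal T_j$ violates (2), output it. Otherwise consider a site $(j,\omega)$ whose level 1 facility is $v$. It pays at least $c^\tau(j,v)$ for its first two hops.

If $\mathcal T_j$ does not cover $\omega$, the site pays at least $\varepsilon r_j$ more. Indeed, its level 0 facility is not adjacent to it. A shortest path to that facility either meets an old facility or meets another site $(j,\omega')$. In the first case the path has length at least $r_j$, and the higher rate adds $\varepsilon r_j$. In the second case the detour adds at least $2\varepsilon r_j$.

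Let $x=|\mathcal T_j|/q$. The level 0 facilities of $j$ and these extra payments cost at least

$$\varepsilon r_j\big(\varepsilon x+(e^{-x}-\varepsilon)_+\big)\ge15\varepsilon^2r_j.$$

This is clear for $x\ge15$, and for $x<15$ it follows from $e^{-15}>16\varepsilon$. Now delete level 0, and give each $j$ the route of a site $(j,\omega)$ that is cheapest under $\mathrm{cost}_\tau$. The resulting solution has $\mathrm{cost}_\tau\le T-15\varepsilon^2\sum_jr_j$. □

Thus, if $P\ne NP$, the thresholds for descending rates increase strictly with $k$ to a limit between 3.054 and 6.47.
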